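# Learning with Predictable Queries: A 3/2 Law for All Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far in advance the query points of a stochastic convex optimization method can be known. Methods that query at running averages tolerate stale gradients because their $t$-th query can be guessed $\tau$ rounds early to within $O(\tau/t)$. We show that the best possible exponent is $3/2$. We give one method with the optimal convergence rate whose $T$ queries can be forecast with weighted mean error $O((\tau/T)^{3/2})$, for all lags $\tau$ simultaneously and with no logarithmic factors. A matching lower bound holds in high dimension for every rate-optimal method and every forecasting rule. As a consequence, a non-smooth objective in $d$ dimensions can be minimized to accuracy $\epsilon$ with $O(\epsilon^{-2}+\mu d^{1/3}\epsilon^{-2/3})$ expected asynchronous updates, where $\mu$ is an unknown bound on the average delay.

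## 1 Introduction

Large models are trained on many machines at once. When the machines do not wait for one another, each gradient is used several rounds after its evaluation point was chosen. The resulting harm depends on the distance between that point and the point at which the gradient is needed.

Aviv, Hakimi, Schuster and Levy (2021) made this observation into a design principle. They query the oracle at weighted averages $x_t$ of the iterates of an online learner. On a domain of diameter $D$ these queries satisfy
$$\|x_t-x_{t-\tau}\|\le 8D\tau/t\qquad\text{for every lag }\tau. \tag{1}$$
Because (1) holds for all lags at once, their method needs no knowledge of the delays.

Inequality (1) says that the old query is a good *forecast* of the new one. Other forecasts are available, since a worker may evaluate its gradient at any point it can compute when it starts. This suggests a question which, to our knowledge, has not been studied:

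> How accurately can the queries of a rate-optimal method be forecast $\tau$ rounds ahead, and can one method be optimal for every $\tau$?

**Contributions:** We answer both parts up to constant factors.

- We give a method for constrained smooth and non-smooth problems with the optimal rate $O(LD^2/T^2+\sigma D/\sqrt T)$ and weighted mean forecast error $O(D(\tau/T)^{3/2})$. The method takes no lag as input. The guarantee extends to time-varying lags, even lags chosen after the run (Theorem 3).
- We show that every rate-optimal method has forecast error $\Omega(D(\tau/T)^{3/2})$ in high dimension, whatever forecasting rule is used. This covers all lags beyond those that mini-batching already absorbs for free (Theorem 4).
- We use the forecasts to minimize non-smooth objectives with $O(d^{1/3}\epsilon^{-2/3})$ expected batches and $O(\epsilon^{-2})$ expected gradients. This removes all logarithmic factors from the corresponding bounds of Carmon et al. (2023) and yields a delay-adaptive asynchronous method (Theorem 5).

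Our main tool is a new online learner that gains negative regret whenever its iterates oscillate, at any amplitude.

### 1.1 Related Work

Delayed SGD was analyzed by Arjevani et al. (2020) and Stich and Karimireddy (2020). Later guarantees depend on the average delay (Aviv et al., 2021; Cohen et al., 2021), the number of machines (Mishchenko et al., 2022), or delay quantiles (Attia et al., 2024). Dahan et al. (2026) treat data-dependent delays. In practice, gradients are sometimes evaluated at extrapolated weights (Hakimi et al., 2019; Kosson et al., 2021).

The closest theory is ball acceleration. Carmon et al. (2020) showed that $\tilde\Theta((D/r)^{2/3})$ calls to an oracle that minimizes over balls of radius $r$ are necessary and sufficient. Stochastic versions appear in Asi et al. (2021) and Carmon et al. (2023, 2024), and the last of these uses query averaging inside each ball. Since $k$ balls correspond to radius $Dk^{-3/2}$, the exponent $3/2$ is already present in that work. Those methods commit to one radius, and so to one time scale, and they lose logarithmic factors. We attain the exponent at all scales on one trajectory, losing only constants.

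We build on the anytime online to batch conversion (Cutkosky, 2019; Kavis et al., 2019), optimism (Rakhlin and Sridharan, 2013), and the analysis of their combination by Joulani et al. (2020). Our learner is assembled from the play and stop operators of hysteresis theory (Krasnosel'skii and Pokrovskii, 1989), which are known to measure truncated variation (Ghomrasni and Łochowski, 2013). The regularity it enforces is that of martingales (Pisier and Xu, 1988). The idea that oscillations can be turned into a sure gain also underlies Vovk (2012).

Section 2 defines forecasts, Section 3 presents the method, Section 4 gives the lower bound, and Section 5 treats delays. Full proofs are in the appendices.

## 2 Problem Formulation

We minimize a convex function $f$ over a set $\mathcal K\subset\mathbb R^d$, and write $w^*$ for a minimizer. A method queries an oracle at $x_0,\dots,x_{T-1}\in\mathcal K$, receives $g_0,\dots,g_{T-1}$, and outputs $x_T\in\mathcal K$. Each $x_t$ is a function of a random seed and $g_0,\dots,g_{t-1}$. We assume:

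1. $\mathcal K$ is compact and convex, with diameter at most $D$.
2. $f=f_{\rm s}+f_{\rm n}$, where $f_{\rm s}$ is convex and $L$-smooth on $\mathbb R^d$ and $f_{\rm n}$ is convex on $\mathcal K$.
3. At $x$, the oracle uses fresh randomness and returns $g$ with $\mathbb Eg-\nabla f_{\rm s}(x)\in\partial f_{\rm n}(x)$ and $\mathbb E\|g-\nabla f_{\rm s}(x)\|^2\le\sigma^2$.

In the *smooth case* $f_{\rm n}=0$, and $\sigma^2$ bounds the variance. In the *Lipschitz case* $f_{\rm s}=0$ and $L=0$, and $\sigma^2$ bounds the second moment. We take $L+\sigma>0$. The optimal dimension-free excess loss has order $LD^2/T^2+\sigma D/\sqrt T$ (Lan, 2012).

**Forecasts.** A forecast $\hat x_{t|s}$ of $x_t$ is any function of the seed and $g_0,\dots,g_{s-1}$. This is the information available when $x_s$ is chosen. Let $A_t=t(t+1)/2$. For lags $\tau_t\in\{0,\dots,t\}$, the *forecast error* is
$$\mathcal E=\frac1{A_T}\sum_{t=1}^T t\,\|x_t-\hat x_{t|t-\tau_t}\|.$$
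We write $\mathcal E_\tau$ when $\tau_t=\min\{\tau,t\}$. The weights come from Aviv et al. (2021). Their delay penalty is bounded by $LD\,\mathcal E$ for the forecast $\hat x_{t|s}=x_s$, and (1) gives $\mathcal E_\tau=O(D\tau/T)$.

**Preliminaries.** For $c>0$ define the smoothed maximum
$$S_c(R)=\max_{p}\Big\{\langle p,R\rangle-\tfrac c2\|p\|^2\Big\},$$
where $p$ ranges over the probability simplex. As the conjugate of a $c$-strongly convex function, $S_c$ is convex and $1/c$-smooth. Its gradient is the maximizer
$$p_j=(R_j-\lambda)_+/c,\qquad\text{where }\lambda=\lambda(R)\text{ solves }\textstyle\sum_j(R_j-\lambda)_+=c .$$
The definitions give
$$\max_jR_j-\tfrac c2\le S_c(R)\le\max_jR_j,\qquad \max_jR_j-c\le\lambda(R)\le\max_jR_j, \tag{2}$$
$$\lambda(R')-\lambda(R)\ge\min_j(R'_j-R_j). \tag{3}$$

**Notations.** Norms are Euclidean. $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$, and $\Pi_\rho$ is the projection onto the centered ball of radius $\rho$. For a sequence of lags, $\bar\tau=(\frac1T\sum_t\tau_t^4)^{1/4}$.

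## 3 Predictable Scheme for the General Convex Case

The anytime conversion queries at $x_t=\sum_{i\le t}i\,w_i/A_t$, where the $w_i$ come from an online learner. A natural forecast assumes that the learner stops moving. Its error is about $\tau/t$ times the learner's displacement over $\tau$ rounds. We therefore want a typical displacement of $D\sqrt{\tau/T}$, as for a random walk.

Online gradient descent does not behave this way. Take $f(x)=|x|$ on $[-1,1]$, with subgradient $0$ at the origin, unit weights, $w_1=1$, and step $1/m$ for an integer $m\approx\sqrt T$. The sum $w_1+\dots+w_t$ stays positive until $t=2m+1$, when it vanishes and $w_t=-1$. The mirror image then repeats. Although $x_t$ converges, $w_t$ crosses the whole domain every $2m+1$ rounds. Such oscillations must be damped at every amplitude.

### 3.1 A Learner Damped at Every Scale

Algorithm 1 receives increments $a_t$, which one may think of as $-\eta g_t$, and accumulates them in $y_t$. For each scale $j$, a follower $y_t-u_{t,j}$ is tied to $y_t$ by a leash of length $\rho_j$ and moves only when dragged. The distance it has been dragged is $\ell_{t,j}$. The learner overshoots $y_t$ along the leashes, favoring the scales at which the most work has been done.

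> **Algorithm 1: Leashed Online Learner**
>
> **Input:** $T$, $D$, $y_1\in\mathcal K$. Set $\rho_j=2^{-j}D$, $u_{1,j}=0$ and $\ell_{1,j}=0$ for $0\le j\le\lceil\frac12\log_2T\rceil$.
>
> For $t=1,\dots,T$:
> 1. Set $R_{t,j}=\frac12\|u_{t,j}\|^2+\rho_j\ell_{t,j}$ and $p_t=\nabla S_{D^2}(R_t)$.
> 2. Output $v_t=y_t+\sum_jp_{t,j}u_{t,j}$ and receive $a_t$.
> 3. Set $y_{t+1}=y_t+a_t$, $\;u_{t+1,j}=\Pi_{\rho_j}(u_{t,j}+a_t)$, and $\ell_{t+1,j}=\ell_{t,j}+(\|u_{t,j}+a_t\|-\rho_j)_+$.

Let $H=\max_j\rho_j\ell_{T+1,j}$. The next two lemmas hold for arbitrary increments.

**Lemma 1.** *For every $w\in\mathcal K$,*
$$\sum_{t=1}^T\langle-a_t,v_t-w\rangle\le D^2-H+2\sum_{t=1}^T\|a_t\|^2 .$$

**Lemma 2.** *For every scale $j$ there are numbers $0=V_1\le\dots\le V_T\le(27H+3D^2)/\rho_j$ such that*
$$\|v_t-v_s\|\le100\rho_j+V_t-V_s\qquad\text{for all }1\le s\le t\le T.$$

Lemma 1 is the usual regret bound with an extra term $-H$. Lemma 2 says that this one term controls the movement at every resolution. The adaptive weights $p_t$ matter here: with uniform weights, the same argument would subtract only the average of the $\rho_j\ell_{T+1,j}$ and lose a logarithm.

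### 3.2 Constrained Setting

The points $v_t$ may leave $\mathcal K$. We therefore project the average, as accelerated proximal gradient methods do (Beck and Teboulle, 2009), and return the correction to the learner. The previous gradient serves as a hint.

> **Algorithm 2: Predictable Anytime Online to Batch**
>
> **Input:** $T$, $D$, $\eta>0$, $x_0\in\mathcal K$. Start Algorithm 1 at $y_1=x_0$ and obtain $g_0$ at $x_0$.
>
> For $t=1,\dots,T$:
> 1. Get $v_t$ from Algorithm 1.
> 2. Set $x_t=\Pi_{\mathcal K}\big([A_{t-1}x_{t-1}+t(v_t-4\eta t\,g_{t-1})]/A_t\big)$ and $w_t=(A_tx_t-A_{t-1}x_{t-1})/t$.
> 3. Obtain $g_t$ at $x_t$. Send $a_t=\frac14(w_t-v_t)-\eta t(g_t-g_{t-1})$ to Algorithm 1.
>
> **Return** $x_T$.

The last gradient $g_T$ is needed only in the analysis. With $v_0=x_0$, our forecast is
$$\hat x_{t|s}=\Pi_{\mathcal K}\Big(\frac{A_sx_s+(A_t-A_s)v_s}{A_t}\Big). \tag{4}$$

**Theorem 3.** *With $\eta=\min\{1/(32L),\,D/(4\sigma T^{3/2})\}$, Algorithm 2 satisfies*
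$$\mathbb E[f(x_T)-f(w^*)]\le\frac{192LD^2}{T^2}+\frac{24\sigma D}{\sqrt T}.$$
*Moreover, there is a random variable $Z$ with $\mathbb EZ\le4D^2$ such that, on every run and for every sequence of lags,*
$$\mathcal E\le10^4\,\frac ZD\Big(\frac{\bar\tau}T\Big)^{3/2},\qquad\text{and}\qquad\|x_t-\hat x_{t|t-\tau_t}\|\le310\,\frac ZD\cdot\frac{\tau_t}t\quad\text{for all }t .$$

In particular, $\mathbb E\max_{1\le\tau\le T}(T/\tau)^{3/2}\mathcal E_\tau=O(D)$. The last inequality shows that a per-round guarantee like (1) is retained.

*Proof Sketch.* The projection only helps the learner, so Lemma 1 becomes an optimistic regret bound that still contains $-H$. Under the anytime conversion, the expected regret is at least $A_T\mathbb E[f(x_T)-f(w^*)]$, which is nonnegative. This bounds both the excess loss and $\mathbb EH$. By Lemma 2, the mean displacement over $\tau$ rounds is then $O(\rho+\tau D^2/(T\rho))$ for every scale $\rho$. Take $\rho\approx D\sqrt{\tau/T}$. See Appendix B.

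## 4 Lower Bound for All Methods and Forecasts

**Theorem 4.** *Fix $C\ge1$ and let $\epsilon=C(LD^2/T^2+\sigma D/\sqrt T)$. Consider either*

- *the Lipschitz case with exact gradients, and $\tau_0=2048C^2$; or*
- *the smooth case with $L>0$ and $\sigma\ge0$, and $\tau_0=128T\sqrt{\epsilon/(LD^2)}$.*

*There is a distribution over instances on a ball of diameter $D$, in dimension $O(T^4\log T)$, with the following property. For every randomized method with expected excess loss at most $\epsilon$, every forecasting rule, and every integer $\tau\in[\tau_0,T]$,*
$$\mathbb E\,\mathcal E_\tau\ge\frac{c}{C^4}\,D\Big(\frac\tau T\Big)^{3/2},$$
*where $c>0$ is an absolute constant.*

The threshold $\tau_0$ has the right order. A method can hold each query for $2\tau$ rounds and use only the first $\tau$ answers (cf. Woodworth et al., 2018), which gives $\mathcal E_\tau=0$. Run this way, the method of Lan (2012) has excess loss $O(\sigma D\sqrt{\tau/T})$ in the Lipschitz case and $O(LD^2\tau^2/T^2+\sigma D/\sqrt T)$ in the smooth case. Both are $O(\epsilon)$ for $\tau\le\tau_0$.

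*Proof Sketch.* We use a smoothed chain of $k$ hidden directions (Nemirovski, 1994), with offsets of order $k^{-3/2}$ as in Carmon et al. (2020). Gradients are randomly masked, as in Arjevani et al. (2023). A query that reveals a new direction must have a component of size $(m/k)^{3/2}$ in the span of the last $m$ revealed directions. A rate-optimal method typically reveals $m\gtrsim k\tau/T$ directions in $\tau$ rounds, and the forecast knows none of them. See Appendix C.

## 5 Delay Adaptive Method for Non-Smooth Objectives

Theorems 3 and 4 concern a trajectory with fresh gradients. We now use the forecasts to generate such a trajectory from stale ones. In this section $f$ is convex on $\mathbb R^d$, and the oracle can be queried anywhere, with $\mathbb Eg\in\partial f(x)$ and $\mathbb E\|g\|^2\le G^2$.

We use the reweighted estimator of Carmon et al. (2023). A gradient sampled with Gaussian noise around one point can be reweighted into an unbiased gradient of the smoothed objective at any nearby point. We sample around the forecasts. Let
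$$r_t=D/\sqrt{dt},\qquad B_s=\lceil s^{2/3}d^{-1/3}\rceil .$$

> **Algorithm 3: Sampling Along the Forecast**
>
> Run Algorithm 2 for $N$ steps, with $\eta=D/(6GN^{3/2})$ and $g_0=0$, supplying its gradients as follows.
>
> - *To open a batch at step $s$,* draw $M\sim\mathrm{Poisson}(B_s)$ and collect $M$ independent samples $(i,\zeta,g)$. Here $i$ is uniform on $\{s,\dots,s+B_s-1\}$, $\zeta\sim\mathcal N(0,I_d)$, and $g$ is the oracle's answer at $\hat x_{i|s}+r_i\zeta$.
> - *At step $t$,* let $s$ be the start of the current batch. If $t=1$, or $t=s+B_s$, or $\|x_t-\hat x_{t|s}\|>r_t$, open a new batch and set $s=t$. Put $\omega_t=(x_t-\hat x_{t|s})/r_t$. Let $g_t$ be the sum of $\exp(\langle\zeta,\omega_t\rangle-\|\omega_t\|^2/2)\,g$ over the samples of the current batch with $i=t$.

In the asynchronous implementation, the server posts $(s,x_s,v_s)$ and the workers draw the samples. At update $n$ the server receives one sample generated from the message posted at update $n-\tau_n$. The delays are arbitrary but fixed in advance. Following Attia et al. (2024), the server discards samples that belong to earlier batches.

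**Theorem 5.** *Let $\kappa=GD/\epsilon\ge1$ and $N=\lceil(36\kappa)^2\rceil$. Algorithm 3 satisfies $\mathbb E[f(x_N)-f(w^*)]\le\epsilon$. In expectation it uses $O(d^{1/3}\kappa^{2/3})$ batches and $O(\kappa^2)$ samples. If $\sum_{n\le T}\tau_n\le\mu T$ for all $T$, the asynchronous implementation stops after*
$$O\big(\kappa^2+\mu\,d^{1/3}\kappa^{2/3}\big)$$
*updates in expectation, without knowing $\mu$.*

Thus an average delay of order $N^{2/3}/d^{1/3}$ costs only a constant factor, even without smoothness. The dimension-free guarantee is $O((1+\mu)\kappa^2)$ updates (Attia et al., 2024). Bubeck et al. (2019) first obtained $\tilde O(d^{1/3}\kappa^{2/3})$ batches, and Carmon et al. (2023) did so with $\tilde O(d^{1/3}\kappa^{2/3}+\kappa^2)$ samples. Combining the latter with Attia et al. (2024) would give Theorem 5 up to polylogarithmic factors. Algorithm 3 removes these factors, and it needs no line search, inner solver or multilevel estimator.

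*Proof Sketch.* A batch ends early only if the learner moves far during it. Lemma 2 bounds the number of such movements, using a different scale in each dyadic range of steps. See Appendix D.

## 6 Discussion

Query averaging makes a method predictable with exponent $1$. Damping the learner raises the exponent to $3/2$ at all lags at once, and no rate-optimal method does better in high dimension.

Two questions remain open. First, our $3/2$ bound holds on average over rounds, and we do not know whether it can hold in every round with only constant losses. Second, our step size uses $L$, $\sigma$ and $T$. It would be interesting to combine optimal predictability with the adaptivity to smoothness and noise achieved by Aviv et al. (2021).

## A Proofs of Lemmas 1 and 2

We use $\sum_j\rho_j\le2D$ and $\sum_j\rho_j^2\le\frac43D^2$.

### A.1 Proof of Lemma 1

Let $h_\rho$ be the Huber function, equal to $\frac12\|u\|^2$ for $\|u\|\le\rho$ and to $\rho\|u\|-\frac12\rho^2$ otherwise. Its gradient is $\Pi_\rho$, so it is $\rho$-Lipschitz and $1$-smooth. Define $R_{T+1}$ by the formula in Algorithm 1. Checking the two cases of the projection gives
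$$R_{t+1,j}-R_{t,j}=h_{\rho_j}(u_{t,j}+a_t)-h_{\rho_j}(u_{t,j}).$$
This difference is at most $\langle a_t,u_{t,j}\rangle+\frac12\|a_t\|^2$, and its absolute value is at most $\rho_j\|a_t\|$. Smoothness of $S_{D^2}$ therefore yields
$$S_{D^2}(R_{t+1})-S_{D^2}(R_t)\le\Big\langle a_t,\sum_jp_{t,j}u_{t,j}\Big\rangle+\Big(\frac12+\frac23\Big)\|a_t\|^2 .$$
Hence the potential $\Phi_t=\frac12\|y_t-w\|^2+S_{D^2}(R_t)+\frac12D^2$ satisfies
$$\Phi_{t+1}-\Phi_t\le\langle a_t,v_t-w\rangle+2\|a_t\|^2 .$$
By (2), $\Phi_1\le D^2$ and $\Phi_{T+1}\ge H$. Summing over $t$ proves the lemma. ∎

### A.2 Proof of Lemma 2

Fix $s\le t$. Write $\Delta$ for the change in a quantity from round $s$ to round $t$. Let $\lambda_t=\lambda(R_t)$ and $\delta=\max_{s\le i\le t}\|y_i-y_s\|$. Call scale $j$ *long* if $\rho_j\ge2\delta$, and *short* otherwise.

**Long scales.** Fix a long scale, drop its index, and let $z_i=y_i-u_i$ be the follower. Suppose it moves in round $i$, where $s\le i<t$. Then for some unit vector $e$,
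$$z_{i+1}-z_i=(\ell_{i+1}-\ell_i)e,\qquad y_{i+1}-z_{i+1}=\rho e .$$
Thus $\langle e,y_s-z_{i+1}\rangle\ge\rho-\delta$, and
$$\|y_s-z_i\|^2-\|y_s-z_{i+1}\|^2\ge2(\rho-\delta)(\ell_{i+1}-\ell_i).$$
The follower's distance to $y_s$ is at most $\rho$ initially, and at least $\rho-\delta$ after any move. Summing gives $2(\rho-\delta)\Delta\ell\le\rho^2-(\rho-\delta)^2\le2\rho\delta$, so $\Delta\ell\le2\delta$. Consequently, every long scale satisfies
$$\|\Delta u_j\|\le3\delta,\qquad-3\rho_j\delta\le\Delta R_j\le5\rho_j\delta .$$

**The weights.** A short scale has $\Delta R_j\ge-\rho_j^2/2\ge-\rho_j\delta$. By (3), $\Delta\lambda\ge-3D\delta$, and therefore $|\Delta\lambda|\le\Delta\lambda+6D\delta$. Since $|\Delta p_j|\le(|\Delta R_j|+|\Delta\lambda|)/D^2$,
$$\sum_{j\text{ long}}\rho_j|\Delta p_j|\le\frac{20}3\delta+\frac2D(\Delta\lambda+6D\delta)\le19\delta+\frac{2\Delta\lambda}D .$$

**The output.** Decompose
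$$\Delta v=\Delta y+\Big(\sum_{j\text{ short}}p_{t,j}u_{t,j}+\sum_{j\text{ long}}p_{t,j}\Delta u_j\Big)-\sum_{j\text{ short}}p_{s,j}u_{s,j}+\sum_{j\text{ long}}(\Delta p_j)u_{s,j}.$$
The first three terms have norms at most $\delta$, $3\delta$ and $2\delta$. Hence $\|\Delta v\|\le25\delta+2\Delta\lambda/D$.

**Final Bound.** Now let $j$ be the scale in the statement. The leash gives $\delta\le2\rho_j+\ell_{t,j}-\ell_{s,j}$. With $\Lambda_t=25\ell_{t,j}+2\lambda_t/D$, we have shown that
$$\|v_t-v_s\|\le50\rho_j+\Lambda_t-\Lambda_s\qquad\text{for all }s\le t .$$
The left side is nonnegative, so $\Lambda_s\ge\max_{i\le s}\Lambda_i-50\rho_j$ for every $s$. The nondecreasing sequence $V_t=\max_{i\le t}\Lambda_i-\Lambda_1$ therefore satisfies the claimed inequality. By (2), $\lambda_1\ge-D^2$ and $\lambda_i\le H+D^2/2$. Thus
$$V_T\le\frac{25H}{\rho_j}+\frac{2H+3D^2}D\le\frac{27H+3D^2}{\rho_j}.\qquad∎$$

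## B Proof of Theorem 3

Let $b_t=w_t-v_t$ and $Z=D^2+H+\frac18\sum_{t=1}^T\|b_t\|^2$. We first prove a deterministic statement.

**Lemma 6.** *Run Algorithm 2 with any $\eta>0$ and arbitrary vectors $g_0,\dots,g_T$. Then*
$$\eta\sum_{t=1}^Tt\langle g_t,w_t-w^*\rangle+Z\le2D^2+2\eta^2\sum_{t=1}^Tt^2\|g_t-g_{t-1}\|^2. \tag{5}$$
*Moreover, for every $\rho\in[D/\sqrt T,D]$ there are numbers $0=W_0\le\dots\le W_T\le54Z/\rho$ such that*
$$t\|x_t-\hat x_{t|s}\|\le2(t-s)(101\rho+W_t-W_s)\qquad\text{for }0\le s<t\le T. \tag{6}$$

*Proof.* The definition of $w_t$ gives
$$t(w_t-w^*)=t(x_t-w^*)+A_{t-1}(x_t-x_{t-1}). \tag{7}$$
Put $\nu_t=-b_t/4-\eta t\,g_{t-1}$. The point projected in round $t$ equals $x_t+(4t/A_t)\nu_t$, so $\langle\nu_t,x_t-x\rangle\ge0$ for all $x\in\mathcal K$. By (7), $\langle\nu_t,w_t-w^*\rangle\ge0$. Since $a_t=-\eta t\,g_t-\nu_t$,
$$\begin{aligned}\langle a_t,v_t-w^*\rangle+2\|a_t\|^2&=\langle a_t,w_t-w^*\rangle+2\|a_t-b_t/4\|^2-\tfrac18\|b_t\|^2\\&\le-\eta t\langle g_t,w_t-w^*\rangle+2\eta^2t^2\|g_t-g_{t-1}\|^2-\tfrac18\|b_t\|^2 .\end{aligned}$$
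Summing and applying Lemma 1 proves (5).

For (6), choose $j$ with $\rho/2<\rho_j\le\rho$, take $V_t$ from Lemma 2, and set $V_0=0$. Define
$$W_t=V_t+\sum_{i\le t}\frac{\|b_i\|^2}{4\rho_j}.$$
Then $W_T\le27Z/\rho_j\le54Z/\rho$. Using $v_0=v_1$ and $\|b_i\|\le\rho_j+\|b_i\|^2/(4\rho_j)$, we get
$$\|w_i-v_s\|\le101\rho+W_t-W_s\qquad\text{for }s<i\le t .$$
Finally, $A_tx_t=A_sx_s+\sum_{i=s+1}^ti\,w_i$. Nonexpansiveness of the projection in (4) gives
$$\|x_t-\hat x_{t|s}\|\le\sum_{i=s+1}^t\frac i{A_t}\|w_i-v_s\|,$$
and $i/A_t\le2/t$. ∎

**Excess loss.** Let $\bar g_t$ be the conditional mean of $g_t$ given the past, and let $\Gamma_t=\|\nabla f_{\rm s}(x_t)-\nabla f_{\rm s}(x_{t-1})\|$. A convex $L$-smooth function $\phi$ on $\mathbb R^d$ satisfies
$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac1{2L}\|\nabla\phi(x)-\nabla\phi(y)\|^2$$
(Nesterov, 2004, Theorem 2.1.5). When $L=0$ we read the last term as zero. Apply this to $f_{\rm s}$, and use convexity and (7), to obtain
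$$t\langle\bar g_t,w_t-w^*\rangle\ge A_tf(x_t)-A_{t-1}f(x_{t-1})-tf(w^*)+\frac{A_{t-1}}{2L}\Gamma_t^2 .$$
The vector $w_t$ is bounded and determined before $g_t$ is drawn, so $g_t$ may be replaced by $\bar g_t$ in expectation. Also $\mathbb E\|g_t-g_{t-1}\|^2\le2\mathbb E\Gamma_t^2+8\sigma^2$. Thus (5) gives
$$\eta A_T\mathbb E[f(x_T)-f(w^*)]+\mathbb EZ\le2D^2+16\eta^2\sigma^2T^3+\sum_{t=1}^T\mathbb E\Big[4\eta^2t^2\Gamma_t^2-\frac{\eta A_{t-1}}{2L}\Gamma_t^2\Big].$$
The summands with $t\ge2$ are nonpositive, because $A_{t-1}\ge t^2/4$ and $\eta\le1/(32L)$. The summand with $t=1$ is at most $4\eta^2L^2D^2\le D^2$. Also $16\eta^2\sigma^2T^3\le D^2$.

The right side is therefore at most $4D^2$, and so $\mathbb EZ\le4D^2$. Since $Z\ge D^2$, the expected excess loss is at most $6D^2/(\eta T^2)$, which gives the stated rate.

**Forecast error.** Rounds with $\tau_t=0$ have no error. Taking $\rho=D$ in (6) gives the per-round bound.

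For $i\ge0$, let $I_i=\{t:2^{i-1}<\tau_t\le2^i\}$ and $n_i=|I_i|$. Suppose $n_i\ge1$ and put $m=\min\{2^i,n_i\}$. Each increment of $W$ occurs at most $m$ times in $\sum_{t\in I_i}(W_t-W_{t-\tau_t})$. Applying (6) with $\rho=D\sqrt{m/n_i}$,
$$\sum_{t\in I_i}t\|x_t-\hat x_{t|t-\tau_t}\|\le2^{i+1}\Big(101\rho n_i+\frac{54mZ}\rho\Big)\le310\,\frac ZD\,2^{3i/2}\sqrt{n_i}.$$
By Markov's inequality, $n_i\le T\min\{1,(2\bar\tau/2^i)^4\}$. Splitting the sum at $2^i=2\bar\tau$ gives two geometric series:
$$\sum_i2^{3i/2}\sqrt{n_i}\le\sqrt T(2\bar\tau)^{3/2}\Big(\frac1{1-2^{-3/2}}+\frac1{1-2^{-1/2}}\Big)\le15\sqrt T\,\bar\tau^{3/2}.$$
Dividing by $A_T\ge T^2/2$ completes the proof. ∎

## C Proof of Theorem 4

By rescaling, let $\mathcal K$ be the unit ball, so $D=2$. Fix $\tau\in[\tau_0,T]$ and write $\hat x_t=\hat x_{t|(t-\tau)_+}$. We may assume $\hat x_t\in\mathcal K$, since projecting a forecast cannot increase its error.

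**The instance.** The parameters $k\in\mathbb N$, $\gamma>0$ and $q\in(0,1]$ are chosen at the end, independently of $\tau$. They will satisfy
$$\epsilon\le\frac{\gamma}{8\sqrt k},\qquad \tau_0\ge\frac{4T}k. \tag{8}$$
Put $\delta=1/(8k^{3/2})$, $n=\lceil2\delta^{-2}\ln(16k(T+1))\rceil$ and $d=kn$. Split the coordinates into $k$ blocks of size $n$. Let $e_i$ have independent uniform $\pm n^{-1/2}$ entries on block $i$ and zeros elsewhere. These vectors are independent and orthonormal. Define
$$R_i(x)=\langle e_i,x\rangle-4i\delta,\qquad F_l(x)=S_\delta(R_1(x),\dots,R_l(x)),\qquad f=\gamma F_k .$$
Then $f$ is convex, $\gamma$-Lipschitz and $(\gamma/\delta)$-smooth. The oracle returns $g_t=\chi_t\nabla f(x_t)/q$, where the $\chi_t$ are independent Bernoulli$(q)$ variables.

**Progress.** Set $\pi_0=0$. Call round $t<T$ *active* if $\pi_t<k$ and
$$\langle e_i,x_t\rangle\le-4(\pi_t-i)\delta-2\delta\qquad\text{for all }i\le\pi_t .$$
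Call it an *advance* if it is active and $\chi_t=1$. Let $\pi_{t+1}=\pi_t+1$ after an advance, and $\pi_{t+1}=\pi_t$ otherwise. Let $\mathcal G$ be the event that all the points $x_t$ and $\hat x_t$ with $t\le T$ satisfy
$$|\langle e_i,x_t\rangle|\le\delta\ \text{ for }i>\pi_t,\qquad|\langle e_i,\hat x_t\rangle|\le\delta\ \text{ for }i>\pi_{(t-\tau)_+}. \tag{9}$$

We claim that $\Pr(\mathcal G)\ge3/4$. Suppose the first condition in (9) holds in round $t$, and write $\pi=\pi_t$. If $\pi<k$, then $R_i(x_t)\le R_{\pi+1}(x_t)-2\delta$ for all $i\ge\pi+2$. If in addition the round is not active, some $i\le\pi$ satisfies
$$R_i(x_t)>-4\pi\delta-2\delta\ge R_{\pi+1}(x_t)+\delta .$$
By (2), entries at least $\delta$ below the maximum have weight zero, and deleting them leaves the other weights unchanged. Hence $\nabla F_k(x_t)=\nabla F_{\pi_{t+1}}(x_t)$ whenever $\chi_t=1$.

Consider an auxiliary run with the same randomness, whose oracle returns $\gamma\nabla F_{\pi_{t+1}}(x_t)/q$ if $\chi_t=1$ and zero otherwise. In this run, the event $\{\pi_s<i\}$ is determined by the seed, the coins and $e_1,\dots,e_{i-1}$. On that event, so are $g_0,\dots,g_{s-1}$. By Hoeffding's inequality, each of the at most $2k(T+1)$ conditions in (9) fails with probability at most $2e^{-n\delta^2/2}$. So the auxiliary run satisfies (9) with probability at least $3/4$. When it does, the two runs coincide, by induction and the preceding paragraph. This proves the claim.

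**An accurate method completes the chain.** At the point $-k^{-1/2}\sum_ie_i$, the value of $F_k$ is at most $-k^{-1/2}-4\delta$. On $\mathcal G\cap\{\pi_T<k\}$,
$$F_k(x_T)\ge R_k(x_T)-\delta/2\ge-4k\delta-3\delta/2,$$
so the excess loss is at least $\gamma/(2\sqrt k)\ge4\epsilon$. By Markov's inequality, $\Pr(\mathcal G\cap\{\pi_T=k\})\ge1/2$.

**Surprising rounds.** Let $m=\lfloor k\tau/(4T)\rfloor$. By (8), $m\ge1$, and hence $m\ge k\tau/(8T)$. Call a round $t\ge1$ *surprising* if it is active and $\|x_t-\hat x_t\|\ge\delta m^{3/2}$.

On $\mathcal G$, every active round with $\pi_t-\pi_{(t-\tau)_+}\ge m$ is surprising. Indeed, $\langle e_{\pi_t-l},\hat x_t-x_t\rangle\ge(4l+1)\delta$ for $0\le l<m$, and $\sum_{l<m}(4l+1)^2\ge m^3$.

Partition the rounds $0,\dots,T-1$ into at most $2T/\tau$ windows of at most $\tau$ consecutive rounds. In each window, all advances after the first $m$ satisfy $\pi_t-\pi_{(t-\tau)_+}\ge m$. So on $\mathcal G\cap\{\pi_T=k\}$, at least $k-2mT/\tau\ge k/2$ advances are surprising.

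Let $Y$ be the number of surprising rounds. Whether round $t$ is surprising is independent of $\chi_t$, so $q\,\mathbb EY\ge k/4$. The indices of the surprising rounds sum to at least $Y(Y+1)/2\ge A_T(Y/T)^2$. By Jensen's inequality,
$$\mathbb E\,\mathcal E_\tau\ge\delta m^{3/2}\Big(\frac k{4qT}\Big)^2\ge\frac1{3000}\Big(\frac k{qT}\Big)^2\Big(\frac\tau T\Big)^{3/2}. \tag{10}$$

**Choice of parameters.** In both cases below, $\tau_0\le T$ ensures that the number rounded down is at least $8$.

In the Lipschitz case, take $q=1$, $\gamma=\sigma$ and $k=\lfloor T/(256C^2)\rfloor$. Then (8) holds, and $k/(qT)\ge1/(512C^2)$.

In the smooth case, take
$$k=\big\lfloor\sqrt{L/(64\epsilon)}\big\rfloor,\qquad\gamma=8\epsilon\sqrt k,\qquad 1/q=1+\sigma^2/\gamma^2 .$$
The smoothness constant is $64\epsilon k^2\le L$, and the variance is at most $(1/q-1)\gamma^2=\sigma^2$. Since $k\ge\sqrt{L/\epsilon}/16$, (8) holds. Moreover, $k/q=k+\sigma^2/(64\epsilon^2)$. At least one of $\epsilon\le8CL/T^2$ and $\epsilon\le4C\sigma/\sqrt T$ holds, and either implies $k/(qT)\ge1/(1024C^2)$.

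In both cases $k\le T$, so $d=O(T^4\log T)$. Substituting into (10) completes the proof. ∎

## D Proof of Theorem 5

Let $f_t(x)=\mathbb Ef(x+r_t\zeta)$ with $\zeta\sim\mathcal N(0,I_d)$. The function $f$ is convex and $G$-Lipschitz, so $f\le f_t\le f+GD/\sqrt t$. Jensen's inequality also gives $f_t\le f_{t-1}$ for $t\ge2$.

**The estimator.** Group the samples of a batch by their index $i$. By Poisson splitting, the groups are independent and each has a $\mathrm{Poisson}(1)$ size. The point $x_t$, and the decision to open a batch at step $t$, depend only on the groups used at earlier steps. Condition on those groups.

We have $\|\omega_t\|\le1$, because $\hat x_{t|t}=x_t$ whenever a new batch is opened. The weight in Algorithm 3 is the density of $\mathcal N(\omega_t,I_d)$ with respect to $\mathcal N(0,I_d)$. A weighted sample $X$ therefore has the same mean as an oracle answer at $x_t+r_t\zeta$, and this mean lies in $\partial f_t(x_t)$. Its second moment is at most $e^{\|\omega_t\|^2}G^2\le eG^2$. Summing a $\mathrm{Poisson}(1)$ number of copies gives, conditionally,
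$$\bar g_t:=\mathbb Eg_t\in\partial f_t(x_t),\qquad\mathbb E\|g_t\|^2=\mathbb E\|X\|^2+\|\mathbb EX\|^2\le4G^2 .$$

**Excess loss.** By (7) and the properties of $f_t$,
$$t\langle\bar g_t,w_t-w^*\rangle\ge A_tf_t(x_t)-A_{t-1}f_{t-1}(x_{t-1})-tf(w^*)-GD\sqrt t,$$
where the second term on the right is zero for $t=1$. Apply (5) with $T=N$ and $\mathbb E\|g_t-g_{t-1}\|^2\le16G^2$:
$$\eta A_N\mathbb E[f(x_N)-f(w^*)]+\mathbb EZ\le2D^2+32\eta^2G^2N^3+\eta GDN^{3/2}\le4D^2 .$$
Hence $\mathbb EZ\le4D^2$. Since $Z\ge D^2$, the expected excess loss is at most $36GD/\sqrt N\le\epsilon$.

**Batches and samples.** Fix a power of two $m\le N$, put $k=(md)^{1/3}$, and consider the batches opened at steps $s\in[m,2m)$. There are at most $m$ of them, and each has $m/k\le B_s\le1+2m/k$. We claim that there are $O(kZ/D^2)$ of them.

This is immediate if $m<808^2k$. Otherwise $\rho=D/(808\sqrt k)$ lies in $[D/\sqrt N,D]$, and we take $W$ from Lemma 6. At most $k+1$ of the batches run for their full length, and at most one is the last batch of the run. Each remaining batch is interrupted at a step $t\le N$ with $t-s\le2m/k$ and
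$$t\|x_t-\hat x_{t|s}\|>tr_t\ge D\sqrt{m/d}=Dm/k^{3/2}.$$
By (6), $101\rho+W_t-W_s>D/(4\sqrt k)$, and so $W_t-W_s>D/(8\sqrt k)$. The intervals $(s,t]$ of different batches are disjoint, and $W_N\le54Z/\rho$. This proves the claim.

The values $B_s$ of these batches sum to at most $m+(2m/k)\cdot O(kZ/D^2)=O(mZ/D^2)$. Let $\mathcal B$ be the total number of batches and $Q$ the total number of samples. Each batch size is drawn afresh with mean $B_s$. Summing the geometric series over $m$ and using $\mathbb EZ\le4D^2$ gives
$$\mathbb E\mathcal B=O((Nd)^{1/3}),\qquad\mathbb EQ=O(N).$$

**Delays.** The delays are fixed in advance and every sample uses fresh randomness. The accepted samples therefore have the distribution analyzed above.

Suppose the server uses at least $T$ updates. At least $T/2$ of the first $T$ have delay at most $2\mu$. Such an update can be discarded only if it is among the first $2\mu$ updates of its batch. Thus $T/2\le Q+2\mu\mathcal B$. The server stops within $2Q+4\mu\mathcal B$ updates, and taking expectations completes the proof. ∎
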